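\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\tT}{\mathrm{T}}
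\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A Short Proof of Linear Convergence for Distributed Sanger's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) of data spread over a network calls for methods in which each machine talks only to its neighbors. Distributed Sanger's Algorithm (DSA) is one such method. The main theorem of Gang and Bajwa states that, with a constant step size $\alpha$, it converges linearly to an $\cO(\alpha)$ neighborhood of the top $K$ eigenvectors of the covariance matrix. This paper gives a short, self-contained proof that covers the whole original range of step sizes and assumes nothing more about the data or the network. The proof uses an invariant spectral-norm ball, a determinant identity for the limiting differential equation, and a local contraction. One hypothesis has to be corrected: for $K\geq2$, the original condition on the initialization is shown by counterexample to be insufficient. The conclusion holds if and only if $K$ leading principal minors of the initialization are nonzero. The theorem is therefore proved for every initialization of DSA for which it is true.
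\end{abstract}

\section{Introduction}\label{sec:intro}
Large datasets are often collected and stored by many machines, none of which sees all the samples. Principal Component Analysis (PCA) compresses such data and decorrelates its features. The second task requires the individual eigenvectors of the covariance matrix, and not only their span. In a network without a central server, every machine has to learn these eigenvectors from its own samples and from messages exchanged with its neighbors.

Distributed Sanger's Algorithm (DSA)~\cite{grb,gb} does this with one round of communication per iteration and no explicit orthogonalization. Each node averages the estimates of its neighbors and adds one step of the generalized Hebbian algorithm (GHA)~\cite{sanger}. The update is simple, but it is cubic and has unwanted equilibria, and its analysis in~\cite{gb} takes three theorems and nine lemmas. Our purpose is to give a proof that is short enough to be checked in one sitting.

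\subsection{Relation to Prior Work}
Hebbian methods for PCA begin with Oja's rule~\cite{oja}, which Sanger~\cite{sanger} extended to several eigenvectors. These rules were first studied through their limiting ordinary differential equations (ODEs), in the manner of~\cite{ljung}. Sanger argued one column at a time, and Hornik and Kuan~\cite{hk} examined the stability of the equilibria. Deterministic discrete-time analyses came later, for Oja's rule in~\cite{yi} and for GHA with iterate-dependent step sizes in~\cite{lv}.

In the distributed setting, the guarantee that we revisit is~\cite[Theorems~2 and~3]{gb}, and we know of no other proof of it. The argument there derives rates for a modified GHA in which earlier columns are replaced by true eigenvectors. It then propagates errors from each column to the next. In doing so, it treats linear convergence of the modified GHA as a contraction at every step. No such contraction holds globally, since the modified GHA has other fixed points, and Section~\ref{sec:necessity} shows that this affects the statement itself. Among related methods, FAST-PCA~\cite{fastpca} uses gradient tracking and is also analyzed by propagating errors over the columns, while the accelerated power method of~\cite{aem} runs several gossip rounds per iteration. Closest to our analysis is the work of Andrade, Figueiredo and Xavier~\cite{afx}. They compute the spectrum of the Jacobian of Sanger's map for a positive definite covariance and deduce \emph{local} linear convergence of an accelerated variant of DSA.

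Several ideas below are borrowed. The induction over columns is Sanger's, and the split of a column into coefficients below, at and above its own index follows~\cite{gb}. Nonvanishing leading minors are the classical condition for ordered convergence of the QR algorithm and of orthogonal iteration~\cite{wilkinson}. Following an ODE for a finite time and then using stability of its limit is a standard device of numerical analysis~\cite{sh}. Lemma~\ref{lem:consensus} is the usual consensus estimate~\cite{no,yly,gb}, and the eigenvalues in Lemma~\ref{lem:local} are those found in~\cite{afx}. We have not seen the invariant ball of Lemma~\ref{lem:ball}, or the exact condition on the initialization of DSA, in earlier work.

\subsection{Our Contributions}
This paper contributes (1) a short proof of the convergence theorem for DSA, (2) a proof of boundedness that treats all $K$ columns at once, and (3) the necessary and sufficient condition on the initialization.

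The simplification comes from separating the global question from the quantitative one. Globally we need only a limit for a single trajectory of an ODE, with no rate and no error terms. The rate and the $\cO(\alpha)$ radius then both come from a linearization at that limit. As a result, we need no modified GHA, no lower bound on Rayleigh quotients, and no propagation of error bounds from column to column.

For $K=1$, our condition on the initialization is the one in~\cite{gb}. For $K\geq2$ it is different, and it has to be, because \cite[Theorem~3]{gb} is false as printed. As in the theorem statements of~\cite{gb}, the constant in the error bound is not given explicitly. We show that it does not depend on the step size, the network, or the way the data is split.

\subsection{Notation and Organization}
Bold letters denote vectors and matrices, and $\bx_k$ is the $k^{th}$ column of $\bX$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Iterations are indexed by $t$ and continuous time by $\tau$. A dot denotes $d/d\tau$, and $o(1)$ refers to $\tau\to\infty$.

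Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:algo} recalls DSA and the guarantee claimed for it. Section~\ref{sec:flow} finds the limit of a continuous-time GHA, which Section~\ref{sec:dsa} uses to prove the main theorem. Section~\ref{sec:necessity} contains the counterexamples, and Section~\ref{sec:conc} concludes. The three lemmas are stated and proved in Appendices~\ref{app:ball}--\ref{app:local}, independently of the theorems.

\section{Problem Formulation}\label{sec:problem}
A total of $N$ zero-mean samples in $\R^d$ are held by $M$ nodes. Node $i$ has the data matrix $\bY_i$ and forms $\bC_i=\frac1N\bY_i\bY_i^\tT\succeq0$, so that the global covariance matrix is $\bC=\sum_i\bC_i$.\footnote{This is the normalization used in the analysis of~\cite[Section~V]{gb}. Section~II of that paper divides by the local sample size instead. For equal sample sizes, this amounts to rescaling $\alpha$ by $M$.} Let $\bq_1,\dots,\bq_d$ be orthonormal eigenvectors of $\bC$. As in~\cite{gb}, their eigenvalues are assumed to satisfy
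\[
\lambda_1>\dots>\lambda_K>\lambda_{K+1}\geq\dots\geq\lambda_d\geq0,
\]
with $\lambda_{d+1}=0$ if $K=d$. We define the smallest gap and the set of PCA solutions as
\[
\Delta=\min_{k\leq K}(\lambda_k-\lambda_{k+1})>0,\qquad
\cS=\big\{[\pm\bq_1,\dots,\pm\bq_K]\big\}\subset\R^{d\times K}.
\]

The nodes communicate over a connected undirected graph. Its weight matrix $\bW=[w_{ij}]$ is symmetric and doubly stochastic, with positive entries exactly on the edges and the diagonal. Hence $\beta=\|\bW-\frac1M\mathbf{1}\mathbf{1}^\tT\|<1$. The goal is for all nodes to approximate the same element of $\cS$.

\section{The Algorithm}\label{sec:algo}
Let $\cU(\cdot)$ replace the entries below the diagonal of a square matrix by zeros. Sanger's direction for a matrix $\bA\succeq0$ is
\begin{equation}\label{eq:H}
\cH(\bA,\bX)=\bA\bX-\bX\,\cU(\bX^\tT\bA\bX),\quad\text{with $k^{th}$ column}\quad
\bA\bx_k-\sum_{p\leq k}(\bx_p^\tT\bA\bx_k)\bx_p .
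\end{equation}
It is linear in $\bA$, and we abbreviate $\cH(\bX)=\cH(\bC,\bX)$. DSA starts every node at the same matrix with orthonormal columns and iterates
\begin{equation}\label{eq:dsa}
\bX_i^{(t+1)}=\sum_{j=1}^Mw_{ij}\bX_j^{(t)}+\alpha\,\cH(\bC_i,\bX_i^{(t)}).
\end{equation}
Other starting points cost nothing extra, so we fix $r\geq3$ and assume throughout only that
\begin{equation}\label{eq:standing}
\bX_i^{(0)}\in\cB=\{\bX\in\R^{d\times K}:\|\bX\|^2\leq r\}\ \text{ for all } i,
\qquad
0<\alpha\leq\frac{\min_iw_{ii}}{r\lambda_1(2K-1)}.
\end{equation}
For DSA we take $r=3$, which gives exactly the step-size range of~\cite{gb}.

The main theorem of~\cite{gb} asserts that if $\bq_k^\tT\bx_{i,k}^{(0)}\neq0$ for all $k$, then each $\bx_{i,k}^{(t)}$ converges linearly to an $\cO(\alpha)$ neighborhood of $\pm\bq_k$. We give this conclusion its usual meaning, which is also the form of the explicit bound displayed in~\cite{gb} for $k=1$: there are $c,\nu>0$, independent of $\alpha$ and $t$, such that
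\begin{equation}\label{eq:claim}
\min_\pm\|\bx_{i,k}^{(t)}\pm\bq_k\|\leq c\,(e^{-\nu\alpha t}+\alpha)\qquad\text{for all } i,k,t .
\end{equation}
If $c$ could depend on $\alpha$, this would say only that the iterates are bounded.

Let $\bar\bX^{(t)}=\frac1M\sum_i\bX_i^{(t)}$ be the network average. Whether~\eqref{eq:claim} holds turns out to be decided by the leading principal minors
\begin{equation}\label{eq:minors}
m_k=\det\big[\bq_l^\tT\bar\bx_p^{(0)}\big]_{l,p=1}^k,\quad k=1,\dots,K,\qquad m_0=1.
\end{equation}
For a uniformly random orthonormal initialization, they are all nonzero with probability one.

\section{Convergence Analysis of a Continuous-Time GHA}\label{sec:flow}
We first study the centralized ODE
\begin{equation}\label{eq:ode}
\dot\bX=\cH(\bX),\qquad\bX(0)=\bar\bX^{(0)}\in\cB.
\end{equation}
Lemma~\ref{lem:ball} in Appendix~\ref{app:ball} shows that $\bX\mapsto\bX+h\cH(\bX)$ maps the compact convex set $\cB$ into itself for all small $h>0$. The Euler polygons of~\eqref{eq:ode} thus stay in $\cB$, where $\cH$ is Lipschitz. Their limit as $h\to0$ is the solution $\bX(\tau)$, which therefore exists and lies in $\cB$ for all $\tau\geq0$.

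\begin{theorem}\label{thm:flow}
Suppose $m_1,\dots,m_K\neq0$, and let $\sigma_k=\sign(m_{k-1}m_k)$. Then
\[
\bX(\tau)\to\bX^*=[\sigma_1\bq_1,\dots,\sigma_K\bq_K]\in\cS.
\]
If instead $k$ is the first index with $m_k=0$, then $\bq_k^\tT\bx_k(\tau)\to0$.
\end{theorem}
\begin{proof}
We use induction on $k$. Assume that $m_p\neq0$ and $\bx_p\to\sigma_p\bq_p$ for all $p<k$, which is vacuous for $k=1$. Write $z_l=\bq_l^\tT\bx_k$ and $s_p=\bx_p^\tT\bC\bx_p$. Then $s_k=\sum_l\lambda_lz_l^2$, and $\xi=\sum_{p<k}(\lambda_p-s_p)$ tends to $0$.

\emph{Coefficients with $l<k$.} By~\eqref{eq:H}, the induction hypothesis and boundedness,
\[
\dot z_l=(\lambda_l-s_k)z_l-\sum_{p<k}(\bx_p^\tT\bC\bx_k)\,\bq_l^\tT\bx_p=-s_kz_l+o(1).
\]
Hence $\frac{d}{d\tau}z_l^2\leq-2\lambda_lz_l^4+o(1)$, with $\lambda_l>0$. For each $\epsilon>0$ and all large $\tau$, this derivative is at most $-\lambda_l\epsilon^2$ whenever $z_l^2\geq\epsilon$. Thus $z_l\to0$.

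\emph{Coefficients with $l>k$.} For $l\geq k$, put
\[
\bG_l=[\bq_1,\dots,\bq_{k-1},\bq_l]^\tT[\bx_1,\dots,\bx_k],\qquad g_l=\det\bG_l .
\]
Then $g_k(0)=m_k$. The first $k-1$ columns of $\bG_l$ tend to signed coordinate vectors, so
\begin{equation}\label{eq:gz}
g_l=\sigma_1\cdots\sigma_{k-1}z_l+o(1)=\sign(m_{k-1})\,z_l+o(1).
\end{equation}
By~\eqref{eq:H}, we have $\dot\bG_l=\diag(\lambda_1,\dots,\lambda_{k-1},\lambda_l)\bG_l-\bG_l\bU$, where $\bU$ is upper triangular with diagonal $s_1,\dots,s_k$. Jacobi's formula $\dot g_l=\tr(\adj(\bG_l)\dot\bG_l)$ now gives the exact identity
\begin{equation}\label{eq:det}
\dot g_l=(\lambda_l-s_k+\xi)\,g_l,\qquad l\geq k.
\end{equation}
If $m_k=0$, then $g_k\equiv0$ and so $z_k\to0$, which is the second assertion. Otherwise $g_k$ never vanishes, and $g_l/g_k$ is a constant multiple of $e^{-(\lambda_k-\lambda_l)\tau}$. Since $g_k$ is bounded, we get $g_l\to0$, and hence $z_l\to0$, for every $l>k$.

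\emph{The coefficient with $l=k$.} The two previous steps and~\eqref{eq:gz} give $s_k=\lambda_kg_k^2+o(1)$, so~\eqref{eq:det} becomes
\[
\frac{d}{d\tau}\log|g_k|=\lambda_k(1-g_k^2)+o(1).
\]
For each $\epsilon\in(0,1)$ and all large $\tau$, the right side is at least $\lambda_k\epsilon/2$ when $g_k^2\leq1-\epsilon$, and at most $-\lambda_k\epsilon/2$ when $g_k^2\geq1+\epsilon$. Thus $g_k\to\sign(m_k)$, and $z_k\to\sigma_k$ by~\eqref{eq:gz}. Altogether, $\bx_k\to\sigma_k\bq_k$.
\end{proof}

\section{Convergence Analysis of DSA}\label{sec:dsa}
We now return to the network. Put
\[
\eta=\frac{\alpha}{M},\qquad\delta=\frac{\alpha}{1-\beta},\qquad
D_t=\Big(\sum_{i=1}^M\|\bX_i^{(t)}-\bar\bX^{(t)}\|_F^2\Big)^{1/2},
\]
and note that $\eta\leq\delta$ and $\eta\leq1/(3\lambda_1)$. The update~\eqref{eq:dsa} is the convex combination
\[
\bX_i^{(t+1)}=\sum_{j\neq i}w_{ij}\bX_j^{(t)}
+w_{ii}\Big[\bX_i^{(t)}+\cH\Big(\frac{\alpha}{w_{ii}}\bC_i,\bX_i^{(t)}\Big)\Big].
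\]
Since $\bC_i\preceq\bC\preceq\lambda_1\bI$, condition~\eqref{eq:standing} allows us to apply Lemma~\ref{lem:ball} to the bracket. By induction, \emph{all iterates and their averages lie in $\cB$}.

Lemma~\ref{lem:consensus} in Appendix~\ref{app:consensus} deduces from this that the nodes nearly agree and that their average is a perturbed Euler scheme for~\eqref{eq:ode}. Specifically,
\begin{equation}\label{eq:mean}
D_t\leq D_0\beta^t+L\delta,\qquad
\bar\bX^{(t+1)}=\bar\bX^{(t)}+\eta\cH(\bar\bX^{(t)})+\bR^{(t)},
\end{equation}
where the perturbations satisfy
\begin{equation}\label{eq:sum}
\sum_{n=0}^{t-1}a^{t-1-n}\|\bR^{(n)}\|_F\leq b\,\delta\Big(1+\eta\sum_{n=0}^{t-1}a^n\Big)
\qquad\text{for all } a\in(0,1].
\end{equation}
The constants $L$ and $b\geq L^2$ depend only on $\bC,K,r$, and $L$ is both a bound and a Lipschitz constant for $\cH$ on $\cB$. We can now prove the main theorem.

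\begin{theorem}\label{thm:main}
Suppose~\eqref{eq:standing} holds and $m_1,\dots,m_K\neq0$. Let $\bX^*\in\cS$ be as in Theorem~\ref{thm:flow}, and let $0<\mu<\Delta$. There is a constant $c$, depending only on $\bC$, $\bar\bX^{(0)}$, $r$ and $\mu$, such that for every node $i$ and all $t\geq0$,
\begin{equation}\label{eq:main}
\|\bX_i^{(t)}-\bX^*\|_F\leq D_0\beta^t+c\Big(e^{-\mu\alpha t/M}+\frac{\alpha}{1-\beta}\Big).
\end{equation}
In particular DSA, for which $D_0=0$ and $r=3$, satisfies~\eqref{eq:claim} for all $0<\alpha\leq\frac{\min_iw_{ii}}{3\lambda_1(2K-1)}$.
\end{theorem}
\begin{proof}
By the first part of~\eqref{eq:mean}, it suffices to bound $\|\bar\bX^{(t)}-\bX^*\|_F$ by a constant times $e^{-\mu\eta t}+\delta$.

\emph{Step I: the average follows the ODE.} Let $\zeta_t=\|\bar\bX^{(t)}-\bX(\eta t)\|_F$, so that $\zeta_0=0$. The function $\tau\mapsto\cH(\bX(\tau))$ is $L^2$-Lipschitz. Hence $\bX(\eta t+\eta)$ is within $L^2\eta^2$ of $\bX(\eta t)+\eta\cH(\bX(\eta t))$, and
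\[
\zeta_{t+1}\leq(1+\eta L)\zeta_t+L^2\eta^2+\|\bR^{(t)}\|_F .
\]
Unrolling this, and using $L^2\eta\leq b\delta$ and~\eqref{eq:sum} with $a=1$, we get
\begin{equation}\label{eq:track}
\zeta_t\leq2b\,(1+\eta t)\,e^{L\eta t}\,\delta .
\end{equation}

\emph{Step II: near a solution, the average is trapped.} Lemma~\ref{lem:local} in Appendix~\ref{app:local} provides a norm $\|\cdot\|_*\leq\|\cdot\|_F$ and a radius $\varepsilon>0$, both depending only on $\bC,K,\mu$, such that
\[
\|\bX+\eta\cH(\bX)-\bX^*\|_*\leq(1-\mu\eta)\|\bX-\bX^*\|_*
\qquad\text{whenever }\|\bX-\bX^*\|_*\leq2\varepsilon .
\]
Let $b'=b(1+1/\mu)$. Suppose that $b'\delta\leq\varepsilon$ and that $\|\bar\bX^{(t_0)}-\bX^*\|_*<\varepsilon$ for some $t_0$. Then
\begin{equation}\label{eq:trap}
\|\bar\bX^{(t)}-\bX^*\|_*\leq(1-\mu\eta)^{t-t_0}\varepsilon+b'\delta\leq2\varepsilon
\qquad\text{for all } t\geq t_0 .
\end{equation}
Indeed, if this holds at times $t_0,\dots,t-1$, the contraction applies at each of them. Unrolling~\eqref{eq:mean} and using~\eqref{eq:sum} with $a=1-\mu\eta$ then gives it at time $t$.

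\emph{Step III: joining the two estimates.} By Theorem~\ref{thm:flow}, there is $T>0$ with $\|\bX(\tau)-\bX^*\|_F\leq\varepsilon/2$ for all $\tau\geq T$. Put $T'=T+1/\lambda_1$ and $t_0=\lceil T/\eta\rceil$, so that $T\leq\eta t_0\leq T'$. Choose $\delta_0>0$ with $2b(1+T')e^{LT'}\delta_0<\varepsilon/2$ and $b'\delta_0\leq\varepsilon$. Both $T'$ and $\delta_0$ depend only on $\bC,\bar\bX^{(0)},r,\mu$.

Suppose $\delta\leq\delta_0$ and $t\geq t_0$. Then~\eqref{eq:track} gives $\|\bar\bX^{(t_0)}-\bX^*\|_*<\varepsilon$, and~\eqref{eq:trap} gives
\begin{equation}\label{eq:final}
\|\bar\bX^{(t)}-\bX^*\|_*\leq\varepsilon e^{\mu T'}e^{-\mu\eta t}+b'\delta .
\end{equation}
By equivalence of norms, this is the required bound. In every other case, $e^{-\mu\eta t}+\delta\geq\min\{e^{-\mu T'},\delta_0\}$, while $\|\bar\bX^{(t)}-\bX^*\|_F\leq2\sqrt{Kr}$ because both matrices lie in $\cB$. The bound then holds after enlarging $c$.
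\end{proof}

For $\delta\leq\delta_0$, inequality~\eqref{eq:final} shows that the initialization affects only the transient, and not the bound on the limiting radius. For $\delta>\delta_0$, the theorem amounts to boundedness, as does any $\cO(\alpha)$ statement away from $\alpha=0$. Finally, the first $k$ columns of~\eqref{eq:dsa} do not depend on the others, so the guarantee for column $k$ needs only $m_1,\dots,m_k\neq0$.

\section{Necessity of the Initialization Condition}\label{sec:necessity}
This section is not needed for Theorem~\ref{thm:main}. It shows that the condition on the minors cannot be weakened, and that the condition of~\cite{gb} cannot replace it. For $2\leq K<d$ and $|\phi|\leq1/5$, consider the common initialization
\begin{equation}\label{eq:example}
\bx_1=\frac{\bq_1+\bq_2+\sqrt2\,\bq_d}{2},\qquad
\bx_2=\cos\phi\,\frac{\bq_1+\bq_2-\sqrt2\,\bq_d}{2}+\sin\phi\,\frac{\bq_2-\bq_1}{\sqrt2},
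\end{equation}
with $\bx_k=\bq_k$ for $3\leq k\leq K$. These columns are orthonormal and $\bq_k^\tT\bx_k>1/3$ for every $k$, so all hypotheses of~\cite{gb} hold. However, $m_1=1/2$ and $m_2=\dots=m_K=\sin\phi/\sqrt2$, which vanishes at $\phi=0$.

\begin{theorem}\label{thm:necessity}
Fix any data and network as in Section~\ref{sec:problem}.
\begin{enumerate}
\item[(a)] If the initialization has $m_k=0$ for some $k$, then no constants $c,\nu>0$ make~\eqref{eq:claim} true for all small $\alpha$.
\item[(b)] Let $2\leq K<d$. There is $\varepsilon>0$ such that, for every small enough $\alpha$, DSA started from~\eqref{eq:example} with a suitable $\phi$ satisfies $\|\bX_i^{(t)}-\bX^*\|_F\geq\varepsilon/2$ for all $i$, all $t$ and all $\bX^*\in\cS$.
\end{enumerate}
\end{theorem}
\begin{proof}
Steps I and II above did not use the minors, and Step II applies to every $\bX^*\in\cS$.

(a) Take the first $k$ with $m_k=0$. Fix $\tau>0$, set $t=\lceil\tau/\eta\rceil$, and let $\alpha\to0$. By~\eqref{eq:mean} and~\eqref{eq:track}, $\bX_i^{(t)}\to\bX(\tau)$. So~\eqref{eq:claim} would give $\min_\pm\|\bx_k(\tau)\pm\bq_k\|\leq ce^{-\nu M\tau}$ for all $\tau>0$. This contradicts $\bq_k^\tT\bx_k(\tau)\to0$ from Theorem~\ref{thm:flow}.

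(b) Take $\varepsilon$ from Step II with $\mu=\Delta/2$. Shrink it so that the closed $\|\cdot\|_*$-balls of radius $2\varepsilon$ around the points of $\cS$ are disjoint. For $\bX^*\in\cS$, let $\Phi(\bX^*)$ be the set of $\phi\in[-1/5,1/5]$ for which $\|\bar\bX^{(t)}-\bX^*\|_*<\varepsilon$ at some time $t$. These sets are relatively open, since each iterate is continuous in $\phi$. For small $\alpha$ they are disjoint, by~\eqref{eq:trap}. For small $\alpha$ at least two of them are nonempty, by Theorem~\ref{thm:main} applied at $\phi=\pm1/5$, where $\sigma_2=\pm1$. An interval is connected, so some $\phi$ lies in none of them. For this $\phi$, the first part of~\eqref{eq:mean} gives $\|\bX_i^{(t)}-\bX^*\|_F\geq\varepsilon-L\delta$, which is at least $\varepsilon/2$ for small $\alpha$.
\end{proof}

Part (a) with $\phi=0$ refutes~\cite[Theorem~3]{gb} as printed. Part (b) shows that the failure is more than a slow transient: under the printed hypotheses, DSA can stay away from every PCA solution forever. Part (a) also shows that $c$ must depend on the initialization, even for $K=1$, since a uniform bound would extend by continuity to initializations with a vanishing minor.

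\section{Conclusion}\label{sec:conc}
We gave a short proof that DSA converges linearly to an $\cO(\alpha)$ neighborhood of the top $K$ eigenvectors over the step-size range of~\cite{gb}, and showed that this happens exactly when the minors~\eqref{eq:minors} are nonzero. The initialization enters the constant only through the time $T$ that the ODE needs to approach its limit. An explicit estimate of $T$ in terms of the minors would give an iteration count for random initialization, and is a natural next step.

\appendices

\section{Statement and Proof of Lemma~\ref{lem:ball}}\label{app:ball}
\begin{lemma}\label{lem:ball}
Suppose $r\geq3$ and $0\preceq\bA\preceq\frac{1}{r(2K-1)}\bI$. If $\bX\in\cB$, then $\bX+\cH(\bA,\bX)\in\cB$.
\end{lemma}
\begin{proof}
If $K=1$, then $s=\bx^\tT\bA\bx\in[0,1]$ and $\|\bA\bx\|^2\leq s$. Hence
\[
\|(1-s)\bx+\bA\bx\|^2\leq r(1-s)^2+2s(1-s)+s\leq r(1-s)+3s\leq r .
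\]

Now let $K\geq2$. Write $\|\bv\|_\bA^2=\bv^\tT\bA\bv$ and $\bU=\cU(\bX^\tT\bA\bX)$. Given $\bv\in\R^d$, put
\[
\by=\bX^\tT\bv,\qquad\bu=\bX\by,\qquad
\bg=\cH(\bA,\bX)^\tT\bv=\bX^\tT\bA\bv-\bU^\tT\by,\qquad
\kappa=\sum_{p=1}^Ky_p^2\|\bx_p\|_\bA^2 .
\]
We must show that $\|\by+\bg\|^2\leq r\|\bv\|^2$. Since $\bU+\bU^\tT$ equals $\bX^\tT\bA\bX$ plus its diagonal,
\begin{equation}\label{eq:first}
2\by^\tT\bg=2\bu^\tT\bA\bv-\|\bu\|_\bA^2-\kappa=\|\bv\|_\bA^2-\|\bv-\bu\|_\bA^2-\kappa .
\end{equation}
The $p^{th}$ column of $\bU^\tT$ is $\bX^\tT\bA\bx_p$ with some entries set to zero. Also, $\|\bX^\tT\bA^{1/2}\|^2\leq\frac1{2K-1}\leq\frac1{K+1}$. The triangle and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:second}
\|\bg\|^2\leq\frac1{K+1}\Big(\|\bv\|_\bA+\sum_{p=1}^K|y_p|\,\|\bx_p\|_\bA\Big)^2\leq\|\bv\|_\bA^2+\kappa .
\end{equation}
Adding~\eqref{eq:first} and~\eqref{eq:second} cancels $\kappa$ and leaves
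\[
\|\by+\bg\|^2-\|\by\|^2\leq2\|\bv\|_\bA^2-\|\bv-\bu\|_\bA^2\leq\|r\bv-\bu\|_\bA^2 .
\]
The last step holds because $4\|\bv\|_\bA^2\leq\|(r-1)\bv\|_\bA^2\leq2\|r\bv-\bu\|_\bA^2+2\|\bv-\bu\|_\bA^2$. Finally, $r\bv-\bu=\bN\bv$ with $\bN=r\bI-\bX\bX^\tT$, and $0\preceq\bN\preceq r\bI$. Thus
\[
\|r\bv-\bu\|_\bA^2\leq\tfrac1r\,\bv^\tT\bN^2\bv\leq\bv^\tT\bN\bv=r\|\bv\|^2-\|\by\|^2 .\qedhere
\]
\end{proof}

\section{Statement and Proof of Lemma~\ref{lem:consensus}}\label{app:consensus}
\begin{lemma}\label{lem:consensus}
Suppose all iterates of~\eqref{eq:dsa} lie in $\cB$. Then~\eqref{eq:mean} and~\eqref{eq:sum} hold with constants $L$ and $b\geq L^2$ that depend only on $\bC,K,r$. Moreover, $L$ is both a bound and a Lipschitz constant for $\cH$ on $\cB$ in the Frobenius norm.
\end{lemma}
\begin{proof}
The map $\cH(\bA,\bX)$ is linear in $\bA$ and polynomial in $\bX$, and $\|\bA\|\leq\tr\bA$ for $\bA\succeq0$. So there is $L_0=L_0(d,K,r)$ such that $L_0\tr\bA$ is both a bound and a Lipschitz constant for $\cH(\bA,\cdot)$ on $\cB$. Put $L=L_0\tr\bC=\sum_iL_0\tr\bC_i$.

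Mixing by $\bW$ preserves the average and multiplies the norm of the stacked deviations by at most $\beta$. Subtracting the average is an orthogonal projection. Hence
\[
D_{t+1}\leq\beta D_t+\alpha\sum_i\|\cH(\bC_i,\bX_i^{(t)})\|_F\leq\beta D_t+\alpha L,
\]
which gives $D_t\leq D_0\beta^t+L\delta$. Averaging~\eqref{eq:dsa} gives the recursion in~\eqref{eq:mean}, with
\[
\bR^{(t)}=\eta\sum_i\big(\cH(\bC_i,\bX_i^{(t)})-\cH(\bC_i,\bar\bX^{(t)})\big),\qquad
\|\bR^{(t)}\|_F\leq\eta LD_t\leq\eta LD_0\beta^t+\eta L^2\delta .
\]
Since $D_0\leq\sqrt{MKr}$, we have $\sum_{n\geq0}\eta LD_0\beta^n=LD_0\delta/M\leq L\sqrt{Kr}\,\delta$. So~\eqref{eq:sum} holds with $b=\max\{L\sqrt{Kr},L^2\}$.
\end{proof}

\section{Statement and Proof of Lemma~\ref{lem:local}}\label{app:local}
\begin{lemma}\label{lem:local}
Let $0<\mu<\Delta$ and $\theta=\frac{\Delta-\mu}{4\lambda_1}$. For $\bE=[\be_1,\dots,\be_K]\in\R^{d\times K}$, define $\|\bE\|_*=\sum_{k=1}^K\theta^k\|\be_k\|\leq\|\bE\|_F$. There is $\varepsilon>0$, depending only on $\bC,K,\mu$, such that
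\[
\|\bE+\eta\cH(\bX^*+\bE)\|_*\leq(1-\mu\eta)\|\bE\|_*
\]
whenever $\bX^*\in\cS$, $0<\eta\leq1/(2\lambda_1)$ and $\|\bE\|_*\leq2\varepsilon$.
\end{lemma}
\begin{proof}
We have $\cH(\bX^*)=0$. Expanding~\eqref{eq:H} gives $\cH(\bX^*+\bE)=\cJ(\bE)+\cO(\|\bE\|_*^2)$ as $\bE\to0$, where the $k^{th}$ column of $\cJ(\bE)$ is
\[
\bJ_k\be_k-\lambda_k\sum_{p<k}(\be_p^\tT\bx_k^*)\,\bx_p^*,\qquad
\bJ_k=\bC-\lambda_k\bI-2\lambda_k\bq_k\bq_k^\tT-\sum_{p<k}\lambda_p\bq_p\bq_p^\tT .
\]
The eigenvalue of the symmetric matrix $\bJ_k$ on $\bq_l$ is $-\lambda_k$ for $l<k$, $-2\lambda_k$ for $l=k$, and $\lambda_l-\lambda_k$ for $l>k$. All of these lie in $[-2\lambda_1,-\Delta]$, so $\|\bI+\eta\bJ_k\|\leq1-\eta\Delta$. As $\theta\leq1/4$, we have $\sum_{k>p}\theta^k\leq2\theta^{p+1}$, and therefore
\[
\|\bE+\eta\cJ(\bE)\|_*\leq(1-\eta\Delta)\|\bE\|_*+\eta\lambda_1\sum_p\|\be_p\|\sum_{k>p}\theta^k
\leq\Big(1-\eta\Delta+\eta\,\frac{\Delta-\mu}{2}\Big)\|\bE\|_* .
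\]
Choose $\varepsilon$ so that $\|\cH(\bX^*+\bE)-\cJ(\bE)\|_*\leq\frac{\Delta-\mu}{2}\|\bE\|_*$ for $\|\bE\|_*\leq2\varepsilon$ and for each of the finitely many $\bX^*\in\cS$. The triangle inequality completes the proof.
\end{proof}

\end{document}
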